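# Removing the Model Size Cap in Bayesian Group Selection for Logistic Regression: A Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Cao (2021) proved that a group spike and slab posterior for logistic regression is strongly selection consistent when the number of groups $r$ satisfies $\log r=o(n)$. Their theory conditions on a cap on the model size, which their samplers do not impose. We ask whether the cap is needed. For a true model of fixed size, the answer changes when $\log r$ is of order $\sqrt{n\log n}$. Below this order, the cap is redundant for all bounded, well-conditioned designs. Above it, all of their conditions can hold while the uncapped posterior probability of the true model tends to zero. For Gaussian designs we find the phase boundary with exact constants. Beyond the boundary, the posterior adds $(1+o(1))\,n\log 2/\log r$ null groups, which act as the latent noise of a probit model. Consistency then requires a signal of order $(\log r/n)^{1/6}$ instead of $(\log r/n)^{1/2}$.

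## 1 Introduction

Let $E_1,\ldots,E_n$ be binary responses following the logistic regression model
$$
P(E_i=1\mid x_i,\beta)=F(x_i^T\beta),\qquad F(z)=\frac{e^z}{1+e^z},
$$
where the $p$ covariates are divided into $r$ known groups. To find the active groups, Lee and Cao (2021) include each group with prior probability $q\asymp r^{-1}$ and give its coefficients a normal slab with variance $\tau^2\asymp 1\vee n^{-1}r^{2+2\delta}$. They show that the posterior probability of the true model tends to one when $\log r=o(n)$, conditionally on the model having at most $m_n\le (n/\log r)^{1/4}$ coefficients. Neither of the two samplers they describe enforces this cap. It is therefore natural to ask what the posterior does without it.

This scaling of the prior goes back to Narisetty and He (2014). In linear regression with known variance they need no cap in the whole range $\log p=o(n)$, although they impose one when the variance is unknown. Yang, Wainwright and Jordan (2016) give a linear example in which a cap is needed for rapid mixing but not for consistency. In logistic regression, Narisetty, Shen and He (2019) and Lee, Chae and Martin (2025) both restrict the model size. Li and Lu (2026) obtain selection consistency without a cap, using a prior in the style of Castillo, Schmidt-Hieber and van der Vaart (2015), under which the probability of each successive model size drops by a power of $p$. That excludes $q\asymp r^{-1}$, where the model size is nearly Poisson and a large $\tau$ must do most of the penalizing. For this prior, we know of no result that decides whether the cap can be dropped in logistic regression.

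The difficulty is separation (Albert and Anderson, 1984). If a model separates the responses, its marginal likelihood does not vanish as $\tau\to\infty$. It tends to the solid angle of the separating cone, a limit recently used for prediction by Di Gennaro, Chakraborty and Zhivotovskiy (2026). In simulations, Zucknick and Richardson (2014) saw probit samplers drift to very large models when the slab variance was large. Separation by random covariates has been studied since Cover (1965). For the sparse perceptron, Luneau, Barbier and Macris (2020) and Niles-Weed and Zadik (2021) locate a transition at $\binom rk\approx 2^n$, which suggests the model size that appears below. Our question concerns the total posterior weight of such models when the data are logistic.

In this paper we give three results. Theorem 3.1 removes the cap for general bounded designs when $r$ is below a threshold. Theorem 3.2 gives the exact phase boundary for Gaussian designs, jointly in the dimension, the signal and the prior, and identifies the size of the models that replace the true one. Theorem 3.3 shows that the threshold in Theorem 3.1 has the right order, and that all three theorems of Lee and Cao (2021) become false if the cap is deleted from their statements. Groups of size one are allowed, so the results also cover ordinary variable selection.

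Section 2 sets out the notation and the prior. Section 3 states the results, and Section 4 discusses them. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, $a_n\ll b_n$ for $a_n=o(b_n)$, and $a_n\asymp b_n$ when $a_n\lesssim b_n\lesssim a_n$. The Euclidean norm is $\|\cdot\|$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

The $j$th group of columns is $G_j$, and $G_S=\bigcup_{j\in S}G_j$ for a model $S\subseteq[r]=\{1,\ldots,r\}$. The true coefficient vector is $\beta_0$ and the true model is $t\ne\emptyset$. We put
$$
L=\log r,\qquad s=|t|,\qquad d=|G_t|,\qquad b=\|\beta_0\|,\qquad y_i=2E_i-1 .
$$
All of these may depend on $n$.

### 2.2 Model Specification

The likelihood is $\mathcal L(\beta)=\prod_{i}F(y_ix_i^T\beta)$. Independently over $j\in[r]$, the prior is
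$$
\beta_{G_j}\mid Z_j\sim(1-Z_j)\,\delta_0+Z_j\,N(0,\tau^2I_{|G_j|}),\qquad Z_j\sim\text{Bernoulli}(q).
$$
We identify $Z$ with $\{j:Z_j=1\}$. The prior is denoted by $\pi$, and the posterior, with no restriction on $Z$, by $\pi(\cdot\mid E)$. The results involve two further quantities:
$$
k_n=\frac{n\log2}{L},\qquad \ell_n=\log\frac{k_n}{rq}.
$$
Roughly, $k_n$ is the number of null groups needed to separate the data, and $e^{-k_n\ell_n}$ is the prior probability of including that many.

## 3 Main results

We always assume the first condition below, together with one of the other two.

**Condition (P)** We have $r\ge n^2$, $L=o(n)$ and $d\le(n/L)^{1/4}$. For a constant $\delta>0$,
$$
\tau^2\asymp n^{-1}r^{2+2\delta},\qquad r^{-2}\le q\lesssim r^{-1}.
$$

**Condition (F)** The design is fixed, $\max_{i,j}|x_{ij}|\le C_0$ and $\|\beta_0\|\lesssim\tau$. For some $m_n\le(n/L)^{1/4}$ and a constant $\lambda>0$, every group has at most $m_n$ columns, and
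$$
\lambda_{\min}\Big(\frac1n\sum_{i=1}^n\sigma_i^2\,x_{iG_S}x_{iG_S}^T\Big)\ge\lambda\quad\text{whenever }1\le|G_S|\le m_n,
$$
where $\sigma_i^2=F'(x_i^T\beta_0)$.

**Condition (R)** The entries $x_{ij}$ are independent. Either all are standard normal (the *Gaussian design*) or all are uniform on $[-\sqrt3,\sqrt3]$ (the *uniform design*). All groups have the same size $g$, and for a constant $\gamma>0$,
$$
s(\log n)^2\ll L\le n^{1-\gamma},\qquad b=O(1),\qquad \min_{j\in t}\|\beta_{0,G_j}\|^2\ge 32(4+\delta)e^{6b}\,\frac{dL}{n}.
$$

Condition (P) covers the hyperparameters of Lee and Cao (2021) and the largest true models they allow. We also permit smaller $q$, to see how much extra penalty can replace the cap. Apart from the bound on the group sizes, Condition (F) follows from their Condition (A2). The last part of Condition (R) is a beta-min condition of the same order as their Condition (A3). Under Condition (R), probabilities refer to the joint law of the design and the responses.

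**Theorem 3.1 (Redundancy of the cap).** *Assume Conditions (P) and (F). There are constants $c_*,C_*>0$, depending only on $C_0$, $\lambda$ and $\delta$, such that if*
$$
m_n\ge C_*d\quad\text{and}\quad dL\le c_*k_n\ell_n,
$$
*then $\pi(|G_Z|>m_n\mid E)\overset{P}{\to}0$.*

The total variation distance between the capped and uncapped posteriors then tends to zero. Hence strong selection consistency of the former implies that of the latter. No eigenvalue condition is placed on models larger than the cap. When $q\asymp r^{-1}$, the second requirement says that $d(\log r)^2$ is at most a small multiple of $n\log(n/\log r)$.

To describe the transition exactly, define
$$
\Gamma_n=\frac{(1+\delta)\,dL}{k_n\ell_n+\kappa\,nb^6},\qquad \kappa=\frac{(4-\pi)^2}{3072}.
$$

**Theorem 3.2 (Sharp phase transition).** *Assume Conditions (P) and (R) with the Gaussian design.*

*(i) If $\limsup\Gamma_n<1$, then $\pi(Z=t\mid E)\overset{P}{\to}1$.*

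*(ii) If $\liminf\Gamma_n>1$, then*
$$
\log\pi(Z=t\mid E)=-(1+\delta)\,dL\,\{1-\Gamma_n^{-1}+o_P(1)\}.
$$
*In this case, for every $\epsilon\in(0,1)$,*
$$
\pi\big(Z\supsetneq t,\ (1-\epsilon)k_n\le|Z|\le(1+\epsilon)k_n\mid E\big)\overset{P}{\to}1,
$$
*whereas*
$$
\pi\big(Z=t\mid E,\ |Z|\le(1-\epsilon)k_n\big)\overset{P}{\to}1.\tag{1}
$$

Each term of $\Gamma_n$ has an interpretation. The numerator is the price the true model pays for needing coefficients far smaller than $\tau$. A model with many null groups can keep its coefficients on the scale of the slab. Its likelihood is then essentially the indicator that $y_i=\operatorname{sign}(x_i^T\beta)$ for all $i$, and the null covariates supply a normal error in $x_i^T\beta$. This is the latent variable form of probit regression (Albert and Chib, 1993). Such models pay $k_n\ell_n$ for their size and $\kappa nb^6$ for using the wrong link.

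Suppose that $s$ and $g$ are fixed and $q\asymp r^{-1}$. For signals with $b\ll(L/n)^{1/6}$, consistency is lost at
$$
\log r=\Big\{\frac{\log 2}{2(1+\delta)d}\;n\log n\Big\}^{1/2}.
$$
When $\log r\gg\sqrt{n\log n}$, the boundary lies at
$$
\|\beta_0\|=\Big\{\frac{(1+\delta)\,d\log r}{\kappa\,n}\Big\}^{1/6},
$$
far above the order $(\log r/n)^{1/2}$ that suffices with a cap. Part (ii) also identifies the largest admissible cap: $(1-\epsilon)k_n$ groups is safe, and $(1+\epsilon)k_n$ is not.

Gaussian designs are unbounded, so they fall outside the conditions of Lee and Cao (2021). The last theorem includes a bounded design.

**Theorem 3.3 (Necessity of the cap).** *Assume Conditions (P) and (R) with either design, and let $nb^6\ll dL$.*

*(i) If $\limsup\Gamma_n<1$, then $\pi(Z=t\mid E)\overset{P}{\to}1$.*

*(ii) If $\liminf\Gamma_n>1$, then $\pi(Z\supsetneq t\mid E)\overset{P}{\to}1$, although (1) holds.*

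*(iii) If $q\asymp r^{-1}$ and $sL^2\gg n\log n$, then (ii) applies, and moreover*
$$
\max_{S\ne t}\frac{\pi(Z=S\mid E)}{\pi(Z=t\mid E)}\overset{P}{\to}\infty .
$$

For a concrete case, take the uniform design, $q=1/r$, and $\|\beta_{0,G_j}\|^2=c_0dL/n$ for $j\in t$, with $c_0$ a large constant. Then $nb^6/(dL)\le c_0^3(L/n)^{3/4}\to0$, so the theorem applies.

Conditions (A1)–(A4) of Lee and Cao (2021) also hold here with high probability, with $m_n=(n/L)^{1/4}$. Indeed, the entries are bounded. The logistic variances tend uniformly to $1/4$, because $\|\beta_0\|_1\le\sqrt d\,b\to0$. The eigenvalues of $n^{-1}X_{G_S}^TX_{G_S}$ tend to one uniformly over $|S|\le2m_n$, by Theorem 5.39 of Vershynin (2012) and a union bound, because $m_n(L+g)\ll n$. Thus their three conclusions (no supersets, posterior ratio consistency and strong selection consistency) can all fail without the cap. The same example shows that the bound on $dL$ in Theorem 3.1 can be improved by at most a constant factor.

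## 4 Discussion

With $q\asymp r^{-1}$, consistency throughout the range $\log r=o(n)$ depends on the cap. A wider slab cannot substitute for it, since increasing $\delta$ increases $\Gamma_n$. There are two simple remedies. One is to make the sampler reject moves above the cap. The other is to reduce $q$: the bound on $dL$ in Theorem 3.1 holds once $\log\{1/(rq)\}\ge CdL^2/n$. Since $dL\ll n$, an inclusion probability of the form $r^{-1-o(1)}$ is enough.

Our results are asymptotic. They concern the exact logistic posterior, and do not address the Student $t$ approximation used in the samplers or the time a chain needs to find a separating model. We also leave open the behavior of the median probability model in the inconsistent phase. The posterior there retains every true group, and its mass might be spread over so many null groups that none has inclusion probability above $1/2$.

## Supplementary Material

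All inequalities are for sufficiently large $n$. We may work on the event $\max_{i,j}|x_{ij}|\le\sqrt n$, which has high probability.

Let $\omega=q/(1-q)$, and let $\Pi_S$ be the law $N(0,\tau^2I)$ on the coordinates $G_S$. Define
$$
\nu=\sum_S\omega^{|S|-s}\,\Pi_S,\qquad \Lambda(\beta)=\frac{\mathcal L(\beta)}{\mathcal L(\beta_0)},\qquad W(B)=\int_B\Lambda\,d\nu .
$$
The measure $\nu$ is proportional to the prior, so $\pi(B\mid E)=W(B)/W(\mathbb R^p)$. Its total mass is $\omega^{-s}(1+\omega)^r\le Ce^{2dL}$.

Put $W_t=W(Z=t)$, $\mathcal S_k=\{Z\supseteq t,\ |Z\setminus t|=k\}$ and $\mathcal S_{>K}=\bigcup_{k>K}\mathcal S_k$. For $K\ge r\omega$, Chernoff's bound gives
$$
\pi(|Z|>K)\vee\nu(\mathcal S_{>K})\le(er\omega/K)^K.\tag{2}
$$
Since $\log F$ is 1-Lipschitz, $|\log\Lambda|\le1$ on the cube of half-width $n^{-3}$ around $\beta_0$ in the coordinates $G_t$. Hence
$$
W_t\ge(n^4\tau)^{-d}\ge e^{-(3+\delta)dL}.\tag{3}
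$$

Call a set $B$ *negligible* if $W(B)=o_P(W_t)$. We use two criteria, the first of which is standard (Ghosal, Ghosh and van der Vaart, 2000).

**(N1)** A nonrandom set $B$ satisfies $\mathbb E\,W(B)=\nu(B)$. By (3) and Markov's inequality, it is negligible if $\pi(B)\le e^{-(6+\delta)dL}$.

**(N2)** The set $B_-=\{\beta:\min_iy_ix_i^T\beta<-n\}$ is negligible. Indeed, $\mathcal L\le e^{-n}$ on $B_-$, $\mathbb E\{1/\mathcal L(\beta_0)\}=2^n$, and $dL\ll n$.

Under Condition (R), we also put $R=\exp\{(\log n)^2\}$, $u_i=x_i^T\beta_0/b$ and
$$
\Lambda^*(\theta)=\prod_i\frac{\Phi(\theta y_iu_i)}{F(by_iu_i)},\qquad M=\sup_{\theta\in\mathbb R}\prod_i\frac{\Phi(\theta y_iu_i)+1/R}{F(by_iu_i)} .
$$

**Proof of Theorem 3.1.** Let $\epsilon=\lambda/(8C_0^2)$ and $K=\epsilon n/\{10(L+m_n\log n)\}$. Take $c_*=\epsilon/\{40(6+\delta)\}$ and $C_*=16(6+\delta)$.

We first discard $\{|Z|>K\}$. If $m_n\log n\le L$, then $K\ge\epsilon k_n/20$. Since $\ell_n\to\infty$,
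$$
K\log\frac{K}{er\omega}\ge\frac{\epsilon k_n\ell_n}{40}\ge(6+\delta)dL .
$$
If $m_n\log n>L$, then $dL\le\sqrt n\log n\ll K$. In both cases $\{|Z|>K\}$ is negligible by (2) and (N1).

Next, give row $i$ the weight $\mu_i=\sigma_i^2/n$, so that $\sum_i\mu_i\le1/4$. Write $\mu(I)=\sum_{i\in I}\mu_i$ and $I(\beta)=\{i:|x_i^T\beta|>n\}$. Consider the pairs of sets
$$
\big(\{i:x_i^T\beta>n\},\ \{i:x_i^T\beta<-n\}\big)
$$
obtained from vectors $\beta$ with at most $K$ active groups. Half-spaces in $\mathbb R^D$ have VC dimension $D+1$. By Sauer's lemma, the number of pairs is at most
$$
(r+1)^K(n+1)^{2Km_n+2}\le e^{\epsilon n/2}.
$$
For a pair with union $I$, the probability that $y_i=1$ on the first set and $y_i=-1$ on the second is at most $\prod_{i\in I}(1-\sigma_i^2)\le e^{-n\mu(I)}$. Therefore, with high probability, every $\beta\notin B_-$ with at most $K$ active groups lies in the nonrandom set
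$$
B=\{\beta:\mu(I(\beta))\le\epsilon\}.
$$
By (N1) and (N2), it remains to show that $\Pi_S(B)\le r^{-m_n/16}$ whenever $|G_S|>m_n$.

Choose a union $A$ of groups in $S$ whose size $a=|A|$ lies in $[m_n/2,m_n]$, and let $a'=\lceil a/2\rceil$. For any subspace $V\subseteq\mathbb R^A$ of dimension less than $a'$, Condition (F) gives
$$
\sum_i\mu_i\operatorname{dist}(x_{iA},V)^2\ge\lambda a/2 .
$$
Rows with squared distance below $\lambda a$ contribute at most $\lambda a/4$, and every squared distance is at most $C_0^2a$. So the rows with squared distance at least $\lambda a$ have total weight at least $2\epsilon$.

Call a sequence $(i_1,\ldots,i_{a'})$ *good* if each $x_{i_lA}$ has squared distance at least $\lambda a$ from the span of its predecessors. Give it the weight $\prod_l\mu_{i_l}$. All sequences together have weight at most one. For $\beta\in B$, choosing the rows one at a time shows that the good sequences avoiding $I(\beta)$ have total weight at least $\epsilon^{a'}$.

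For a fixed good sequence, $(x_{i_l}^T\beta)_{l\le a'}$ is normal under $\Pi_S$. Its covariance dominates $\tau^2$ times the Gram matrix of the $x_{i_lA}$, so its determinant is at least $(\lambda\tau^2)^{a'}$. The sequence therefore avoids $I(\beta)$ with $\Pi_S$-probability at most $\{n/(\sqrt\lambda\,\tau)\}^{a'}$. By Fubini's theorem and $r\ge n^2$,
$$
\Pi_S(B)\le\Big(\frac{n}{\epsilon\sqrt\lambda\,\tau}\Big)^{a'}\le r^{-a'/4}\le r^{-m_n/16}.\qquad\square
$$

**Proof of Theorem 3.2.** We first show that, for any nonrandom $K'\gg d$,
$$
W(\mathcal S_{>K'})\le O_P(1)\,M\,(er\omega/K')^{K'}+o_P(W_t).\tag{4}
$$
The part of $\mathcal S_{>K'}$ where $\|\beta_{G_t^c}\|\le R$ has prior probability at most $(R/\tau)^{K'}\le e^{-K'L}$, so it is negligible.

For any other $\beta\in\mathcal S_{>K'}$, write $\beta=a\beta_0/b+\beta_\perp$ with $\beta_\perp$ orthogonal to $\beta_0$. Then $\sigma=\|\beta_\perp\|>R$. The variables $N_i=x_i^T\beta_\perp/\sigma$ are independent standard normal and are independent of $(u,y)$. If $\zeta$ is an independent standard logistic variable, then
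$$
\mathbb E\{F(y_ix_i^T\beta)\mid u,y\}=\mathbb E_\zeta\,\Phi\Big(\frac{ay_iu_i-\zeta}{\sigma}\Big)\le\Phi\Big(\frac a\sigma y_iu_i\Big)+\frac1R,
$$
because $\mathbb E|\zeta|=2\log2<\sqrt{2\pi}$. Thus $\mathbb E\{\Lambda(\beta)\mid u,y\}\le M$. Now (2) and the conditional Markov inequality give (4).

Fix $\epsilon\in(0,1)$ and take $K$ from Lemma S.1. Note that $K\gg d$.

(i) By Lemma S.1, it suffices to show that $\mathcal S_{>K}$ is negligible. Passing to subsequences, we may assume that $b$ converges and that the same term always attains the minimum defining $K$. We apply (4) with $K'=K$ and use Lemma S.2(a).

If $\lim b>0$, then $\log M\le-cn$ with high probability, which suffices since $dL\ll n$. If $b\to0$ and $K=dL$, then $K\log\{K/(er\omega)\}\gg dL$ and $\log M\le O_P(\log n)$, which again suffices. Otherwise $K=(1-\epsilon+o(1))k_n$. The logarithm of the first term in (4) is then at most
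$$
-(1-\epsilon+o(1))(k_n\ell_n+\kappa nb^6)+O_P(\log n).
$$
Since $\log W_t=-(1+\delta)dL+o_P(dL)$, the claim follows on choosing $\epsilon<1-\limsup\Gamma_n$.

(ii) Here $k_n\ell_n+nb^6\lesssim dL$. Hence $b\to0$ and $K=(1-\epsilon+o(1))k_n$. Since $\epsilon$ is arbitrary and $s\ll k_n$, Lemma S.1 gives (1).

By Lemma S.2, $\log M=-\kappa nb^6+o_P(dL)$. Apply Lemma S.5 with $\theta$ the maximizer of $\Lambda^*$ on $[-b,b]$. Together with Lemma S.2(b), it gives
$$
\log W(\mathbb R^p)\ge\log M-(1+o_P(1))k_n\ell_n.\tag{5}
$$
In particular $W_t=o_P(W(\mathbb R^p))$. So the true model and all negligible sets have vanishing posterior probability. Comparing (5) with (4) at $K'=(1+\epsilon)k_n$ shows that the same is true of $\mathcal S_{>(1+\epsilon)k_n}$. This proves the statement about $|Z|$.

Finally, Lemma S.1 and (4) with $K'=K$ give
$$
\log W(\mathbb R^p)\le-\kappa nb^6-(1-\epsilon)k_n\ell_n+o_P(dL).
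$$
As $\epsilon$ is arbitrary, this and (5) yield the formula for $\log\pi(Z=t\mid E)$. $\square$

**Proof of Theorem 3.3.** Here $\Gamma_n^{-1}=k_n\ell_n/\{(1+\delta)dL\}+o(1)$ and $b\to0$. For (i), repeat the proof of Theorem 3.2(i), replacing (4) by the bound $W(\mathcal S_{>K})=O_P\{(er\omega/K)^K\}$ from (2) and (N1).

For (ii) and (iii), Lemma S.2(b) gives $\log\Lambda^*(\theta_0)=o_P(dL)$. By Lemmas S.1 and S.5,
$$
\log\frac{W(Z\supsetneq t)}{W_t}\ge(1+\delta)dL-(1+o(1))k_n\ell_n+o_P(dL)\overset{P}{\to}\infty .
$$
Lemma S.1 also shows that $\{Z\not\supseteq t\}$ is negligible and that (1) holds. This proves (ii).

Under the assumptions of (iii), $gk_n\log n\ll dL$, so $\Gamma_n\to\infty$. The model $t\cup S$ from Lemma S.5 then satisfies
$$
\log\frac{W(Z=t\cup S)}{W_t}\ge(1+\delta)dL-L+o_P(dL)\ge(\delta+o_P(1))\,dL.\qquad\square
$$

The lemmas below assume Conditions (P) and (R). For either design and any unit vector $v$, the variable $x_i^Tv$ is symmetric and log-concave, has variance one and fourth moment at most 3, and satisfies $\mathbb E e^{z x_i^Tv}\le e^{z^2/2}$. A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Lemma 5.5).

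**Lemma S.1.** *Fix $\epsilon\in(0,1)$ and let*
$$
K=\min\Big\{dL,\ \frac{(1-\epsilon)\,n\log\{1/F(b)\}}{L}\Big\}.
$$
*Then $\log W_t=-(1+\delta)dL+o_P(dL)$, and the sets $\{Z\not\supseteq t\}$ and $\bigcup_{1\le k\le K}\mathcal S_k$ are negligible.*

*Proof.* The lower bound on $W_t$ follows from the first inequality in (3), since $\log n\ll L$.

*Omitted groups.* For $j\in t$, let $b_j=\|\beta_{0,G_j}\|$ and write $x_i^T\beta_0=b_jU_i+V_i$, where $U_i=x_{iG_j}^T\beta_{0,G_j}/b_j$ is independent of $V_i$. The bound $F'(z)\ge e^{-|z|}/4$ and Jensen's inequality give
$$
\mathbb E(y_iU_i)=2\,\mathbb E\big[U_i\{F(b_jU_i+V_i)-F(V_i)\}\big]\ge\frac{b_j}2\,\mathbb E\big(U_i^2e^{-b_j|U_i|-|V_i|}\big)\ge\frac{b_j}2e^{-3b}.
$$
Let $\mathcal A$ be the event that $\sum_iy_iU_i\ge nb_je^{-3b}/4$ for every $j\in t$. By Chebyshev's inequality and the beta-min condition, $P(\mathcal A^c)\le1/L$.

Let $P_\beta$ be the joint law of $(X,y)$ under the parameter $\beta$. If $\beta_{G_j}=0$ for some $j\in t$, then $y$ is independent of $X_{G_j}$ under $P_\beta$. Hence
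$$
P_\beta(\mathcal A)\le\exp(-nb_j^2e^{-6b}/32)\le e^{-(4+\delta)dL}.
$$
Since $\mathbb E\{\Lambda(\beta)1_{\mathcal A}\}=P_\beta(\mathcal A)$, we obtain $\mathbb E\{W(Z\not\supseteq t)1_{\mathcal A}\}\le Ce^{-(2+\delta)dL}$. So $\{Z\not\supseteq t\}$ is negligible.

*Large coefficients.* A model in $\bigcup_{0\le k\le K}\mathcal S_k$ has dimension at most $D=d+Kg$. Since $K\le\min(dL,n/L)\le\sqrt{dn}$, we have $D\le2n^{7/8}$. For each such model, take an $n^{-2}$-net of its unit sphere with at most $(3n^2)^D$ points.

If $\beta$ belongs to the model, $\|\beta\|>R$ and $\beta\notin B_-$, then some net point $v$ satisfies $y_ix_i^Tv\ge-2/n$ for all $i$. For fixed $v$, the density bound and the concavity of $F$ on $[0,\infty)$ give
$$
P(y_ix_i^Tv\ge-2/n)\le4/n+\mathbb EF(|x_i^T\beta_0|)\le4/n+F(b).
$$
The probability that such a $\beta$ exists in any of these models is thus at most
$$
o(1)+(r+1)^K(3n^2)^D\{F(b)+4/n\}^n\le o(1)+F(b)^{\epsilon n}e^{o(n)}\to0.
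$$
By (N2), the part of $\bigcup_{0\le k\le K}\mathcal S_k$ with $\|\beta\|>R$ is negligible.

*Small coefficients.* We have $\Pi_S(\|\beta\|\le R)\le(R/\tau)^{|G_S|}$. For $S=t$, this and the previous step give $W_t=O_P\{(R/\tau)^d\}$, which is the required upper bound. For the strict supersets of $t$, the $\nu$-measure of $\{\|\beta\|\le R\}$ is at most $C(R/\tau)^{d+g}$. Its ratio to the bound $(n^4\tau)^{-d}$ in (3) is $C\{(n^4R)^sR/\tau\}^g$. This tends to zero because $s(\log n)^2\ll L$. $\square$

**Lemma S.2.** *(a) Consider the Gaussian design. If $\liminf b>0$, then $\log M\le-cn$ with high probability. If $b\to0$, then for every $\epsilon\in(0,1)$,*
$$
\log M\le-(1-\epsilon)\kappa nb^6+O_P(\log n).
$$

*(b) Suppose that $nb^6\lesssim dL$. For either design, there is a nonrandom $\theta_0\in[0,b]$ with $\log\Lambda^*(\theta_0)=O_P(nb^6+1)$. For the Gaussian design,*
$$
\log\Lambda^*(\theta_0)=-\kappa nb^6+o_P(dL),\qquad M=(1+o_P(1))\max_{|\theta|\le b}\Lambda^*(\theta).
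$$

*Proof.* For $\theta\in[-\infty,\infty]$ and standard normal $u$, put
$$
f_\theta(u)=2\Phi(\theta u)-2F(bu),\qquad \Delta(\theta)=\tfrac12\,\mathbb E\big[\{1-|2F(bu)-1|\}f_\theta(u)^2\big].
$$
The function $\Delta$ is jointly continuous in $(b,\theta)$. It is positive for $b>0$, since the two links differ. So $\inf_\theta\Delta\ge c$ when $b$ stays in a compact subset of $(0,\infty)$.

Now let $b\to0$. If $|\theta|\ge b$, then $|f_\theta(u)|\ge bu/4$ on $[0,1]$, so $\Delta(\theta)\ge cb^2$. If $|\theta|\le b$, Taylor expansion gives
$$
f_\theta(u)=a_1u+a_3u^3+O(b^5|u|^5),\qquad a_1=\sqrt{\tfrac2\pi}\,\theta-\frac b2,\quad a_3=\frac{b^3}{24}-\sqrt{\tfrac2\pi}\,\frac{\theta^3}6 .
$$
The bound $\Delta(\theta)=O(b^6)$ forces $a_1=O(b^3)$, and then $a_3=\{(4-\pi)/96+o(1)\}b^3$. The minimum of $\mathbb E(u^3-au)^2$ is 6, attained at $a=3$. Therefore
$$
\inf_\theta\Delta(\theta)=(\kappa+o(1))\,b^6.\tag{6}
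$$

(a) Fix $\alpha\in(0,1)$. For $v\in(0,1)$ and $z\in[0,1]$, we have the Pinsker-type inequality (compare Gilardoni, 2010)
$$
v^{1-\alpha}z^\alpha+(1-v)^{1-\alpha}(1-z)^\alpha\le1-2\alpha(1-\alpha)(1-|2v-1|)(z-v)^2.\tag{7}
$$
Indeed, as a function of $z$, the left side has value one and derivative zero at $z=v$. Minus its second derivative is at least $\alpha(1-\alpha)\min(v,1-v)^{1-\alpha}2^{3-\alpha}$, which is at least $4\alpha(1-\alpha)(1-|2v-1|)$.

Let $N=\lceil n^{1/\alpha}\rceil$. Divide $[-\infty,\infty]$ into at most $N+2$ intervals, with $\pm b$ among the endpoints, so that $\arctan\theta$ varies by at most $\pi/N$ on each. On an interval $[\theta',\theta'']$,
$$
\Phi(\theta yu)+1/R\le\Phi(\theta'yu)+\varepsilon(u),\qquad \varepsilon(u)=|\Phi(\theta''u)-\Phi(\theta'u)|+1/R .
$$
Since $\mathbb E\,\Phi(\theta|u|)=1/2+\pi^{-1}\arctan\theta$, we have $\mathbb E\,\varepsilon(u)\le2/N$. Subadditivity of $z^\alpha$, Jensen's inequality and (7) give
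$$
\mathbb E\Big\{\frac{\Phi(\theta'y_iu_i)+\varepsilon(u_i)}{F(by_iu_i)}\Big\}^\alpha\le1-\alpha(1-\alpha)\Delta(\theta')+(4/N)^\alpha .
$$
Here $(4/N)^\alpha\le4/n$. Multiply over $i$, sum over the intervals and apply Markov's inequality. If $M_\Theta$ denotes the supremum defining $M$ restricted to a union $\Theta$ of these intervals, we obtain
$$
\log M_\Theta\le-(1-\alpha)\,n\inf_\Theta\Delta+O_P(\log n).\tag{8}
$$
Part (a) follows from (8) and the bounds on $\Delta$, on taking $\alpha$ small.

(b) We have $b^6\lesssim(L/n)^{3/4}\le n^{-3\gamma/4}$, so $b\max_i|u_i|\to0$ in probability. Choose $\theta_0$ so that $a_1=-(4-\pi)b^3/32$. Then
$$
f_{\theta_0}(u)=\frac{4-\pi}{96}\,b^3(u^3-3u)+O\{b^5(1+|u|^5)\}.
$$
Thus $Q=\sum_if_{\theta_0}(u_i)^2$ is $O_P(nb^6)$ for either design, and equals $(2\kappa+o_P(1))nb^6$ for the Gaussian design.

Write $\Lambda^*(\theta_0)=\prod_i(1+\zeta_i)$ with $\zeta_i=y_if_{\theta_0}(u_i)/\{2F(by_iu_i)\}$. Given $u$, the $\zeta_i$ are independent and centered. They are uniformly $o_P(1)$, and both $\sum_i\zeta_i^2$ and its conditional mean equal $(1+o_P(1))Q$. Hence
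$$
\log\Lambda^*(\theta_0)=-(1/2+o_P(1))\,Q+O_P(\sqrt Q),
$$
which proves both claims about $\theta_0$.

For the last claim, take $\Theta=\{|\theta|\ge b\}$ in (8). This gives $\log M_\Theta\le-cnb^2+O_P(\log n)$. Since $nb^2\gg nb^6+\log n$, we have $M_\Theta<\Lambda^*(\theta_0)$ with high probability. On $[-b,b]$, all the values $\Phi(\theta y_iu_i)$ exceed $1/4$ with high probability. There the terms $1/R$ change the product by a factor of at most $(1+4/R)^n\to1$. $\square$

**Lemma S.3.** *If $v$ is a unit vector with $\max_lv_l^2\le\eta\le1/7$, then the density of $x_i^Tv$ is uniformly within $C\eta$ of $\phi$.*

*Proof.* Only the uniform design needs proof. The characteristic function of an entry is $\psi(z)=\sin(\sqrt3z)/(\sqrt3z)$, and $|\psi(z)-e^{-z^2/2}|\le Cz^4$. Both $|\psi(z)|$ and $e^{-z^2/2}$ are at most $(1+z^2)^{-1/2}$. By concavity of the logarithm,
$$
(1+v_l^2z^2)^{-1/2}\le(1+z^2/7)^{-7v_l^2/2}.
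$$
Replacing the factors one at a time gives
$$
\Big|\prod_l\psi(v_lz)-e^{-z^2/2}\Big|\le C\eta\,z^4(1+z^2/7)^{-3}.
$$
The claim follows by Fourier inversion. $\square$

Let $\Omega=\{w\in\mathbb R^g:g\le\|w\|^2\le1.02\,g\}$. Its standard normal measure is positive for every $g$ and tends to $1/2$ as $g\to\infty$. It is therefore bounded below by a positive constant.

**Lemma S.4.** *There are constants $k_0,h_0>0$ such that the following holds for all $g$, $k\ge k_0$, $|h|\le h_0$ and $w\in\Omega^k$. Let $x\in\mathbb R^{kg}$ consist of $k$ blocks of $g$ independent design entries. Let $T$ be the conditional probability of $\{h+x^Tw/\|w\|>0\}$ given $j$ of the blocks. Then*
$$
\mathbb ET^2\le(\mathbb ET)^{2-j/k}.
$$

*Proof.* Equality holds for $j\in\{0,k\}$. If the lemma is false, there are counterexamples with $0<j<k$, $k\to\infty$, $h\to0$ and $z=j/k\to z_*\in[0,1]$. Along them, $\mathbb ET\to1/2$.

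Write $x^Tw/\|w\|=\sqrt\rho\,U+\sqrt{1-\rho}\,V$, where $U$ and $V$ are the standardized contributions of the given blocks and the remaining blocks. The definition of $\Omega$ implies
$$
\rho\le\frac{1.02z}{1+0.02z}\le z+0.02\,z(1-z).\tag{9}
$$
By symmetry, $T$ is the distribution function of $V$ evaluated at $(h+\sqrt\rho\,U)/\sqrt{1-\rho}$.

*Case $z_*=0$.* By Lemma S.3, the density of $V$ is at most $(2\pi)^{-1/2}+o(1)$. This bounds the Lipschitz constant of $T$ as a function of $U$, and gives
$$
\frac{\mathbb ET^2}{(\mathbb ET)^2}\le1+\Big(\frac2\pi+o(1)\Big)\rho\le1+0.66\,z.
$$
But $(\mathbb ET)^{-z}\ge1+(\log2-o(1))z$, a contradiction.

*Case $z_*=1$.* Since the density of $V$ is at most one, $T\in[1/4,3/4]$ whenever $|h+\sqrt\rho\,U|\le\sqrt{1-\rho}/4$. By Lemma S.3 applied to $U$, and by (9), this event has probability at least $c\sqrt{1-z}$. Hence
$$
\mathbb ET-\mathbb ET^2=\mathbb E\{T(1-T)\}\ge c\sqrt{1-z}.
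$$
But $\mathbb ET-(\mathbb ET)^{2-z}\le1-z$, a contradiction.

*Case $0<z_*<1$.* Pass to a subsequence on which $\rho\to\rho_*$. Both $U$ and $V$ are asymptotically normal. Sheppard's orthant formula gives
$$
\frac{\mathbb ET^2}{(\mathbb ET)^2}\to1+\frac2\pi\arcsin\rho_* .
$$
The power series of $\arcsin$ and (9) yield
$$
\frac2\pi\arcsin\rho_*\le0.64\rho_*+0.36\rho_*^3\le0.64z_*+0.36z_*^3+0.035\,z_*(1-z_*)<0.69z_*+0.31z_*^3 .
$$
Jensen's inequality, applied to the terms of degree at least two in the series of $2^z$, gives
$$
2^z-1\ge z\log2+(1-\log2)\,z^{\log2/(1-\log2)}\ge0.69z+0.31z^3,\qquad 0\le z\le1.
$$
The limit above is therefore strictly less than $2^{z_*}=\lim(\mathbb ET)^{-z}$, a contradiction. $\square$

The final lemma uses the second moment method over overlaps of supports, as in the all-or-nothing literature (Reeves, Xu and Zadik, 2019; see also Niles-Weed and Zadik, 2021). We condition on the signal and integrate over continuous coefficients. The integration is what gives the exact constant in front of $k_n\ell_n$.

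**Lemma S.5.** *Suppose that $nb^6\lesssim dL$, and let $\theta\in[-b,b]$ be a function of $(X_{G_t},y)$. With high probability, there is $k=(1+o(1))k_n$ such that*
$$
\log W(\mathcal S_k)\ge\log\Lambda^*(\theta)-(1+o(1))k_n\ell_n-e_n,
$$
*where $e_n=0$ for the Gaussian design and $e_n=o(L)$ for the uniform design. If $q\asymp r^{-1}$, there is also a set $S$ of $k$ null groups with*
$$
\log W(Z=t\cup S)\ge\log\Lambda^*(\theta)-(1+o(1))L-Cgk_n\log n .
$$

*Proof.* The assumptions give $db^2\lesssim(d^4L/n)^{1/3}\le1$ and $\eta_n:=3b\sqrt{\log n}\to0$. Let $h_i=\theta y_iu_i-n^{-2}$. We condition on $(X_{G_t},y)$, working on the high probability event $\max_i|h_i|\le\eta_n$. By symmetry, the variables $y_ix_{ij}$ with $j\notin G_t$ are still independent and have the law of the design entries.

Put $H=-\sum_i\log\Phi(h_i)$. Then
$$
H=(1+o(1))\,n\log2,\qquad e^{-H}/\mathcal L(\beta_0)=(1+o(1))\Lambda^*(\theta).\tag{10}
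$$
Take $e_n=\sqrt{\eta_n}\,L$ for the uniform design, and define
$$
k=\Big\lceil\frac{H+e_n}{L-3\log n}\Big\rceil=(1+o(1))k_n .
$$
For a set $S$ of $k$ null groups and $w\in\Omega^k$, let $J(S,w)$ be the indicator that
$$
h_i+y_ix_{iG_S}^Tw/\|w\|>0\quad\text{for all }i.
$$
Its conditional mean $P(w)$ does not depend on $S$. For the Gaussian design, $P(w)=e^{-H}$. For the uniform design, Lemma S.3 and symmetry show that the $i$th factor of $P(w)$ is within $C\eta_n/k$ of $\Phi(h_i)$, and $n\eta_n/k\ll e_n$. In both cases,
$$
P(w)\ge e^{-H-e_n}\ge(n^3/r)^k.\tag{11}
$$

Let $\chi$ be the standard normal law on $\mathbb R^{kg}$ conditioned on $\Omega^k$, and set
$$
Y=\binom{r-s}k^{-1}\sum_S\int\frac{J(S,w)}{P(w)}\,\chi(dw).
$$
Then $\mathbb EY=1$. Suppose that $|S\cap S'|=j$. In each row, the events for $(S,w)$ and $(S',w')$ are independent given the shared groups. The Cauchy–Schwarz inequality, Lemma S.4 and (11) give
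$$
\frac{\mathbb E\{J(S,w)J(S',w')\}}{P(w)P(w')}\le\{P(w)P(w')\}^{-j/(2k)}\le(r/n^3)^j .
$$
The fraction of pairs $(S,S')$ with overlap $j$ is at most $(2k^2/r)^j$. Therefore
$$
\mathbb EY^2\le\sum_{j\ge0}(2k^2/n^3)^j=1+O(1/n),
$$
and $Y\ge1/2$ with high probability.

If $J(S,w)=1$, define $v$, supported on $G_t\cup G_S$, by
$$
v_{G_t}=\|w\|\,\theta\,\beta_{0,G_t}/b,\qquad v_{G_S}=w .
$$
Then $y_ix_i^Tv\ge n^{-2}$ for every $i$. Since $d+kg\le2n^{5/4}$, changing each of these $d+kg$ coordinates by at most $n^{-4}$ leaves a margin of at least $n^{-2}/2$. As $\tau\ge2n^3$, every such perturbation $v'$ satisfies
$$
\mathcal L(\tau v')\ge F(n)^n\ge1/2 .
$$

First perturb only the coordinates in $G_t$. Because $\|v_{G_t}\|^2\le1.02\,kgb^2\le Ck$, the resulting cube has standard normal measure at least $e^{-Ck-5d\log n}$. Integrating over $w$ and summing over $S$ gives
$$
W(\mathcal S_k)\ge\omega^k\binom{r-s}k\,e^{-Ck-5d\log n}\;\frac{Y\,e^{-H-e_n}}{\mathcal L(\beta_0)} .
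$$
Now $\omega^k\binom{r-s}k\ge\{(r-s)\omega/k\}^k=e^{-(1+o(1))k_n\ell_n}$, and $k+d\log n\ll k_n\ell_n$. With (10), this proves the first bound.

For the second bound, $Y>0$ provides one pair with $J(S,w)=1$. Perturbing all $d+kg$ coordinates gives a cube of standard normal measure at least $e^{-Cgk\log n}$. Hence
$$
W(Z=t\cup S)\ge\omega^ke^{-Cgk\log n}/\mathcal L(\beta_0).
$$
If $q\asymp r^{-1}$, then $\omega^k\ge e^{-kL-Ck}$. The definition of $k$ gives $kL\le H+e_n+L+3k\log n$, and (10) completes the proof. $\square$
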